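# Why polynomially many noise samples enforce low confidence everywhere away from the training data, and how to choose them

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLU networks can be arbitrarily confident far from their training data. A standard remedy penalizes the largest confidence in a ball around each noise sample. This constrains nothing outside the balls, and in dimension $d$ one expects to need exponentially many of them. We show that polynomially many suffice. The complement of any $n$ points in $\mathbb R^d$ is a union of $O(nd\log n)$ open Euclidean balls and halfspaces, and $\Omega(nd)$ can be necessary. For every norm we give a simple noise distribution for which the training loss on polynomially many samples, $\tilde O(nd)$ in the Euclidean case, bounds the confidence at *every* input in a prescribed range of distances from the data. The bound holds for all classifiers at once. Thus the guarantee known for RBF networks can be obtained from the training objective, with no change of architecture. For ReLU networks with finite-precision weights, zero loss implies exactly uniform confidence out to infinity. For Lipschitz networks, one forward pass per noise sample certifies the bound. Euclidean noise that stays in the image box, or that ignores the data, provably needs far more samples.

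## 1. Introduction

A classifier should not be confident on inputs unlike anything it was trained on. Hein, Andriushchenko and Bitterwolf [11] showed that ReLU networks violate this requirement. Unless the affine map on some linear region has identical rows, the confidence tends to one along almost every ray. In contrast, they proved that an RBF network is nearly uniform at every input sufficiently far from its training set. As a remedy for ReLU networks they proposed adversarial confidence enhancing training (ACET), which minimizes the worst-case confidence in balls around noise images.

They left two problems open: to prove a result like their RBF theorem for a class of neural networks, and to enforce identical rows by training. A third question underlies their method. They introduce ACET because plain augmentation with noise might need too many samples, but they give no bound on the number that ACET needs.

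The guarantees obtained since are of two kinds. Global guarantees modify the model, by adding a density estimator [17], a sign-constrained discriminator [16] or Bayesian averaging [15]. Indeed, both [11] and [16] conclude that the architecture has to be changed. Guarantees for unmodified networks certify small balls around given outliers [6] and say nothing about other inputs. Outlier exposure [12] has no worst-case guarantee, although the benefit of outliers close to the data has been analyzed in Gaussian models [9, 18]. Béthune et al. [5] learn the distance to the data with a Lipschitz network, but their theorem concerns the minimizer of a population risk.

There is a good reason to doubt that finitely many balls can give a global guarantee, since covering a set by small balls takes exponentially many of them [14]. Negative selection algorithms already try to fill the complement of the data with balls of variable radius [13], and have been criticized for their behavior in high dimension [22]. The Delaunay balls of $n$ points do fill the gaps between them, but their number can be of order $n^{\lceil d/2\rceil}$. Auxiliary points make the number linear in $n$, with a constant that is at least exponential in $d$ [4].

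In this paper we show that this covering problem has no curse of dimensionality, for any training set and any norm. The balls have to be large, have to be centered at perturbed training points, and have to reach almost to the data. With such noise, a small ACET loss implies the conclusion of the RBF theorem for whichever classifier training returns, and zero loss forces identical rows on all unbounded regions of a finite-precision ReLU network. In the Euclidean case our sample bound is optimal up to logarithmic factors. These results describe what a small loss implies. We show that zero loss is attainable, but we do not prove that gradient descent finds it.

## 2. Adversarial training on noise is a covering problem

We recall ACET and fix notation. Let $X=\{x_1,\dots,x_n\}\subset\mathbb R^d$ be the distinct training inputs, with $n\ge2$ and $d\geq 3$. For a norm $\|\cdot\|$, let
$$D(u)=\min_i\|u-x_i\|.$$
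For a classifier $f:\mathbb R^d\to\mathbb R^K$ put
$$\operatorname{conf}_f(u)=\max_k\frac{e^{f_k(u)}}{\sum_l e^{f_l(u)}},\qquad \ell_f(u)=\log\big(K\operatorname{conf}_f(u)\big).$$
Up to the constant $\log K$, this is the out-distribution loss of [11]. It is nonnegative and vanishes exactly when all logits are equal. Given balls $B_1,\dots,B_N$ around noise samples, ACET adds a multiple of
$$\widehat L(f)=\frac1N\sum_{j=1}^N\ \sup_{u\in B_j}\ell_f(u)\tag{1}$$
to the cross-entropy loss. We allow each ball its own radius. A discarded sample has $B_j=\emptyset$ and contributes zero.

**Definition 2.1.** A set is *empty* if it contains no training input. For $0<r\le R$, the *far region* is $F=\{u: r\le D(u)\le R\}$.

The balls should be empty, since otherwise (1) conflicts with the cross-entropy loss. They must also cover $F$, since a ReLU network can have a narrow peak at any point outside finitely many closed balls. The question is therefore how many empty balls are needed to cover $F$. The $\ell_\infty$-balls of radius $0.3$ used in [11] have volume $0.6^d$, so exponentially many are needed to cover even half of the image box $[0,1]^d$.

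## 3. Why few empty balls cover everything but the training data

In this section the norm is Euclidean. For a unit vector $\theta$, inflate a ball that touches $x_i$, in direction $\theta$, until it meets another training point. Formally, let $T_i(\theta)$ be the union of all empty open balls with center $x_i+t\theta$ and radius $t>0$. This is an empty open ball or halfspace, and it can be computed in time $O(nd)$. We add the empty halfspace
$$T_0(\theta)=\{y:\langle\theta,y\rangle>\max_i\langle\theta,x_i\rangle\}.$$
The following lemma says that these sets cover the complement of $X$ perfectly evenly. Proofs are deferred to Appendix A.

**Lemma 3.1.** *Let $I$ be uniform on $\{0,\dots,n\}$ and let $\theta$ be an independent uniform unit vector. For every $u\notin X$,*
$$\mathbb P\big(u\in T_I(\theta)\big)=\frac1{n+1}.$$

The probability depends neither on the dimension nor on the positions of the points. It is the best possible: $n$ points cut a line into $n+1$ pieces, and an empty convex set meets at most one of them.

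The proof is a reflection argument. A ball through $u$ and $x_i$ is as likely to be reached by inflating at $u$ as by inflating at $x_i$. Inflation amounts to casting a random ray in a Voronoi diagram, a device used for integration in [19]. Passing from such a fractional cover to a finite one by $\varepsilon$-nets is standard [8, 10] and gives our first main result.

**Theorem 3.1.** *There is an absolute constant $C$ such that, with probability at least $1-\delta$, the union of*
$$N\ge Cn\big(d\log n+\log(1/\delta)\big)$$
*independent copies of $T_I(\theta)$ equals $\mathbb R^d\setminus X$.*

The bound involves no scale. The same sets cover inputs arbitrarily close to the data and inputs arbitrarily far away. Theorem 5.1(a) shows that it is tight up to the factor $\log n$. We also record a geometric consequence. The convex hull of $n$ points on a sphere can have exponentially many facets, but it always fits inside a polytope with few facets that lies in the same ball.

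**Corollary 3.1.** *Any $n\ge3$ points on the unit sphere of $\mathbb R^{d+1}$ lie in a polytope that has $O(nd\log n)$ facets and is contained in the unit ball.*

The sets $T_i(\theta)$ touch the data, so a continuous classifier cannot be uniform on them and confident on $X$. In the next section we leave a margin, use only bounded balls, and allow any norm.

## 4. ACET with multi-scale noise

Fix $0<r\le R$ and a margin parameter $1\le\tau\le d/3$. The reader may take $\tau=1$. Set
$$\kappa=\begin{cases}4(\tau+2)+8\log(2n)&\text{for the Euclidean norm,}\\ 4d&\text{for any other norm,}\end{cases}$$
and
$$t_0=r\sqrt{d/\kappa},\qquad t_1=2dR,\qquad \Lambda=\log\frac{t_1}{t_0}\ge1,\qquad \eta=\frac{t_0}{3d}.$$
A noise sample and its ball are drawn as follows.

1. Independently choose a uniform training point $x_i$, a direction $\theta=w/\|w\|$ with $w$ uniform in the unit ball, and a length $t\in[t_0,t_1]$ with $\log t$ uniform.
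2. Put $z=x_i+t\theta$. Discard the sample if $D(z)<t_0$.
3. Otherwise let $B$ be the closed ball with center $z$ and radius $\epsilon=e^{-\tau/d}D(z)$.

Perturbing data at geometrically spaced scales is familiar from score-based generative models [21]. Every ball stays at distance more than $\eta$ from the data, because
$$D(z)-\epsilon\ge(1-e^{-1/d})\,t_0\ge \frac{t_0}{2d}>\eta.\tag{2}$$
The next lemma replaces Lemma 3.1.

**Lemma 4.1.** *For every $u\in F$,*
$$\mathbb P\Big(D(z)\ge t_0\ \text{ and }\ \|z-u\|\le e^{-(\tau+1)/d}D(z)\Big)\ \ge\ p:=\frac{e^{-\tau-2}}{2n\kappa\Lambda}.$$

It leads to our second main result.

**Theorem 4.1.** *For any norm and any training set, draw*
$$N\ge\frac8p\big(3d\Lambda+\log(n/\delta)\big)\tag{3}$$
*independent noise samples. With probability at least $1-\delta$, every $u\in F$ lies in at least $pN/2$ of the balls. On this event, every classifier $f$ satisfies*
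$$\sup_{u\in F}\operatorname{conf}_f(u)\le\frac1K\exp\Big(\frac2p\widehat L(f)\Big).\tag{4}$$

For $\tau=1$, condition (3) asks for $\tilde O(nd)$ samples in the Euclidean norm and $\tilde O(nd^2)$ in any norm. Here $\tilde O$ hides powers of $\log(ndR/(r\delta))$. The event does not depend on $f$. Hence (4) applies to a network trained on these very samples, whatever its size, architecture or Lipschitz constant.

In particular, if $\widehat L(f)\le\frac p2\log(1+K\xi)$, then the confidence is at most $1/K+\xi$ throughout $F$. This is the confidence bound of the RBF theorem in [11]. If only images matter, one can intersect the balls and $F$ with $[0,1]^d$, and the network is then never evaluated outside the box.

**Test points.** One might fear that balls which cover all of $F$ also cover the test data. In the Euclidean case they miss any given point that is moderately close to the training set.

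**Theorem 4.2.** *Let the norm be Euclidean and let $N$ satisfy (3). Any fixed $x$ with*
$$D(x)\le\rho:=\frac{\tau r}{\sqrt{32\kappa\log(2N/\delta)}}$$
*lies in none of the $N$ balls, with probability at least $1-\delta$.*

For $\tau=1$ the ratio $r/\rho$ is logarithmic. It can also be made constant. Suppose that $R/r$ and $1/\delta$ are polynomial in $nd$, and that $\tau=\gamma\log(nd)$ is admissible for some $\gamma\le1$. Then $\tilde O((nd)^{1+\gamma})$ samples give $\rho=\Omega(\gamma r)$. The guarantee thus holds in the worst case for far inputs, and with high probability for each nearby test input. As with RBF networks, this is useful only if test points are closer to the training set than the inputs one wants to reject.

**Enforcing identical rows.** Since (3) depends on $R$ only through $\log R$, we can afford an exponentially large $R$. For ReLU networks of finite precision this controls the whole space. Let $\mathcal N(L,m,b)$ be the class of ReLU networks with $L$ hidden layers of width at most $m$, where $m\ge d$, whose weights and offsets have the form $k/2^b$ with integers $|k|\le4^b$.

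**Theorem 4.3.** *Let $X\subset[0,1]^d$, let the norm be an $\ell_q$-norm with $1\le q\le\infty$, and let $r\le d$. Put*
$$H=2\big((m+1)4^b\big)^{L+1},\qquad R=\big((d+1)H\big)^{d+2}.$$
*On the event of Theorem 4.1, every $f\in\mathcal N(L,m,b)$ with $\widehat L(f)=0$ satisfies*
$$\operatorname{conf}_f(u)=\frac1K\qquad\text{for all }u\in\mathbb R^d\text{ with }D(u)\ge r.$$
*In particular, on every unbounded full-dimensional linear region, all rows of the linear part of $f$ are identical.*

For $\tau=1$ the number of samples is polynomial in $n,d,L,b,\log m$ and $\log(d/r)$. So a loss on finitely many bounded balls can enforce the condition left open in [11], on all unbounded regions at once. The price is that some noise samples have exponentially large entries.

**Certification without an adversary.** For a general network, an attack gives only a lower bound on the suprema in (1), so using (4) as a certificate requires a verifier. For networks that are Lipschitz by construction, such as the piecewise affine networks of [1], there is no inner problem to solve.

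**Corollary 4.1.** *Let $f_k=A\,(\eta-h_k)_+$, where $A>0$ and $h_1,\dots,h_K$ are 1-Lipschitz. Then (4) holds with $\widehat L(f)$ replaced by*
$$\frac AN\sum_j\max_k\big(\epsilon_j+\eta-h_k(z_j)\big)_+,\tag{5}$$
*where the sum runs over the samples that were not discarded. If every class occurs and differently labeled training points are at least $\eta$ apart, there is such a ReLU network with $O(n(n+N))$ units for which (5) vanishes and every training point has logit $A$ on its own class and $0$ on the others.*

Expression (5) is a hinge loss on randomly augmented data. For these networks, augmentation alone therefore gives a worst-case guarantee, and $N$ forward passes verify it. This is consistent with the lower bounds for certified Lipschitz optimization in [2]. Those bounds degenerate when the function attains its known Lipschitz constant, and (5) forces the networks $h_k$ to come very close to doing so.

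## 5. Lower bounds

We now show that the number of samples is nearly optimal, and that the unusual features of our noise are needed.

**Theorem 5.1.** *Let the norm be Euclidean.*

**(a) Arbitrary balls.** *For $n\ge2d+2$ there are a set $X$ of $n$ points and a distance $r\ge\operatorname{diam}(X)/\operatorname{poly}(n,d)$ such that covering $\{D=r\}$ takes at least $n(d+1)/4$ empty balls or halfspaces.*

**(b) Centers in the image box.** *Let $X\subset[0,1]^d$ contain an image with $m\geq1$ pixels in $[\frac14,\frac34]$. Covering $\{u\in[0,1]^d:D(u)\ge\sqrt m/8\}$ takes at least $e^{m/128}-n$ empty balls centered in $[0,1]^d$.*

**(c) Centers independent of the data.** *Let $0<r\le1$, and fix any joint distribution of*
$$N\le\tfrac12\exp\Big(\tfrac1{64}\min\big\{d,\ \sqrt n,\ r^{-2}\log n\big\}\Big)$$
*centers. There are $n$ training points of norm at most $2$ and a unit vector $u$ with $D(u)=r$ such that, with probability at least $\frac12$, no empty ball around any of the centers contains $u$.*

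**(d) Smaller radii.** *Let $0<\gamma<1$. If each ball with center $z$ has radius at most $(1-\gamma)D(z)$, then covering any sphere around a training point takes at least $e^{\gamma d/2}$ balls.*

Part (b) applies to every collection of outlier images, natural or synthetic, and to every choice of radii. Part (c) gives the price of the agnostic noise favored in [11]: for large $d$ and $n$ it needs $n^{\Omega(1/r^2)}$ samples, whereas (3) depends only logarithmically on $r$. Part (d) shows that the exponential dependence on $\tau$ cannot be avoided.

## 6. Conclusion

Low confidence at all inputs away from the training data can be enforced through a loss on polynomially many noise balls, for any architecture. In the Euclidean norm the worst-case number of samples is $nd$, up to logarithmic factors. The noise has to depend on the data and has to leave the image box, and its balls have to reach almost to the nearest training point.

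We have not determined whether the factor $\log n$ in Theorem 3.1 is necessary, or whether $\tilde O(nd)$ balls suffice in every norm. It also remains to understand when gradient descent reaches the small loss that (4) requires.

## References

[1] C. Anil, J. Lucas, R. Grosse. Sorting out Lipschitz function approximation. ICML, 2019.

[2] F. Bachoc, T. Cesari, S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. NeurIPS, 2021.

[3] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[4] M. Bern, D. Eppstein, J. Gilbert. Provably good mesh generation. *J. Comput. Syst. Sci.*, 1994.

[5] L. Béthune et al. Robust one-class classification with signed distance function using 1-Lipschitz neural networks. ICML, 2023.

[6] J. Bitterwolf, A. Meinke, M. Hein. Certifiably adversarially robust detection of out-of-distribution data. NeurIPS, 2020.

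[7] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

[8] H. Brönnimann, M. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete Comput. Geom.*, 1995.

[9] J. Chen, Y. Li, X. Wu, Y. Liang, S. Jha. ATOM: Robustifying out-of-distribution detection using outlier mining. arXiv:2006.15207.

[10] D. Haussler, E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

[11] M. Hein, M. Andriushchenko, J. Bitterwolf. Why ReLU networks yield high-confidence predictions far away from the training data and how to mitigate the problem. CVPR, 2019.

[12] D. Hendrycks, M. Mazeika, T. Dietterich. Deep anomaly detection with outlier exposure. ICLR, 2019.

[13] Z. Ji, D. Dasgupta. Real-valued negative selection algorithm with variable-sized detectors. GECCO, 2004.

[14] M. Khoury, D. Hadfield-Menell. On the geometry of adversarial examples. arXiv:1811.00525.

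[15] A. Kristiadi, M. Hein, P. Hennig. Being Bayesian, even just a bit, fixes overconfidence in ReLU networks. ICML, 2020.

[16] A. Meinke, J. Bitterwolf, M. Hein. Provably adversarially robust detection of out-of-distribution data (almost) for free. NeurIPS, 2022.

[17] A. Meinke, M. Hein. Towards neural networks that provably know when they don't know. ICLR, 2020.

[18] H. Mirzaei et al. RODEO: Robust outlier detection via exposing adaptive out-of-distribution samples. arXiv:2501.16971.

[19] V. Polianskii, F. Pokorny. Voronoi boundary classification: A high-dimensional geometric approach via weighted Monte Carlo integration. ICML, 2019.

[20] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[21] Y. Song, S. Ermon. Generative modeling by estimating gradients of the data distribution. NeurIPS, 2019.

[22] T. Stibor, J. Timmis, C. Eckert. On the use of hyperspheres in artificial immune systems as antibody recognition regions. ICARIS, 2006.

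## Appendix A. Proofs

We use two standard results.

*Cap bound* [3, Lemma 2.2]. For a uniform Euclidean unit vector $\theta$, a fixed unit vector $e$ and $\beta\ge0$,
$$\mathbb P(\langle\theta,e\rangle\ge\beta)\le \exp(-d\beta^2/2).\tag{6}$$

*$\varepsilon$-net theorem* [7, 10]. Consider a probability measure, a suitably measurable family of sets of VC dimension at most $v$, and $0<\varepsilon\le\frac12$. With probability at least $1-\delta$, a sample of $C\varepsilon^{-1}(v\log\frac1\varepsilon+\log\frac1\delta)$ independent points meets every set of the family that has measure at least $\varepsilon$.

### Proof of Lemma 3.1

We first inflate a ball at $u$. For a unit vector $\varphi$, the closed ball with center $u+t\varphi$ and radius $t$ contains $x_j$ if and only if
$$\langle\varphi,y_j\rangle\ge\frac1{2t},\qquad\text{where } y_j=\frac{x_j-u}{\|x_j-u\|^2}.$$
Equality holds exactly when $x_j$ is on the boundary. Put $y_0=0$. For $0\le i\le n$, let $E_i$ be the set of $\varphi$ for which $i$ is the unique maximizer of $j\mapsto\langle\varphi,y_j\rangle$ over $\{0,\dots,n\}$. The points $y_0,\dots,y_n$ are distinct, so the sets $E_i$ partition the sphere up to a null set. It suffices to show that $\mathbb P(u\in T_i(\theta))=\mathbb P(\theta\in E_i)$ for each $i$.

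For $i=0$, both $\theta\in E_0$ and $u\in T_0(\theta)$ say that $\langle\theta,x_j-u\rangle<0$ for all $j\geq 1$.

Let $i\ge1$. Call $c$ *admissible* if some closed ball centered at $c$ has both $u$ and $x_i$ on its boundary and contains no other training point. By the first paragraph, $E_i$ is the set of directions from $u$ to admissible points.

Likewise, $\{\theta:u\in T_i(\theta)\}$ is the set of directions from $x_i$ to admissible points. To see this, note that the closed ball with center $x_i+t\theta$ and radius $t$, with $x_i$ removed, lies in the corresponding open ball for every $t'>t$. If $x_i+t\theta$ is admissible, then for $t'$ slightly above $t$ the open ball is empty and contains $u$. Conversely, if the open ball for $t'$ is empty and contains $u$, then $u$ is on the boundary for some $t<t'$, and $x_i+t\theta$ is admissible.

The reflection in the bisecting hyperplane of $u$ and $x_i$ exchanges these two points and fixes every admissible point. Its linear part is orthogonal and maps one set of directions onto the other. Hence they have equal measure. ∎

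### Proof of Theorem 3.1

Each $T_i(\theta)$ has the form $\{y:a\|y\|^2+\langle b,y\rangle+c<0\}$, so it is described by a point $(a,b,c)\in\mathbb R^{d+2}$. For fixed $u$, the parameters of the sets containing $u$ form an open homogeneous halfspace of $\mathbb R^{d+2}$. These halfspaces have VC dimension at most $d+2$. By Lemma 3.1, each one with $u\notin X$ has probability $1/(n+1)$. By the $\varepsilon$-net theorem, with probability at least $1-\delta$ the sample meets all of them, so every $u\notin X$ is covered. No point of $X$ is covered, since the sets are empty. ∎

### Proof of Corollary 3.1

Let $Y$ be the given set. Project stereographically from one of its points and apply Theorem 3.1 to the images of the others. Open balls and halfspaces pull back to open caps that avoid the pole. So the sphere minus $Y$ is a union of $O(nd\log n)$ open caps.

Each cap is cut out by an open halfspace of $\mathbb R^{d+1}$. Let $Q$ be the intersection of the complementary closed halfspaces. Then $Q$ meets the sphere exactly in $Y$. Three points of a sphere are not collinear, so $Q$ is a convex set of dimension at least two, and $Q\setminus Y$ is connected. This set avoids the sphere and contains the midpoint of two points of $Y$. It therefore lies in the open unit ball. ∎

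### Proof of Lemma 4.1

Let $\omega$ be the volume of the unit ball. Polar integration around any point $y$ reads
$$\int g(z)\,dz=d\omega\int_0^\infty\mathbb E_\theta\, g(y+t\theta)\,t^{d-1}dt.$$
Hence the noise has density
$$\frac1{n\Lambda d\omega}\sum_{i=1}^n\frac{\mathbf 1[t_0\le\|z-x_i\|\le t_1]}{\|z-x_i\|^d}.$$
On $\{t_0\le D\le t_1\}$ the sum lies between $D(z)^{-d}$ and $nD(z)^{-d}$. For every measurable $G\subset\{t_0\le D\le t_1\}$ and every $y$, it follows that
$$\frac{\mathcal I_y(G)}{n\Lambda}\le\mathbb P(z\in G)\le\frac{\mathcal I_y(G)}{\Lambda},\tag{7}$$
where
$$\mathcal I_y(G)=\mathbb E_\theta\int_0^\infty\mathbf 1[y+t\theta\in G]\Big(\frac t{D(y+t\theta)}\Big)^d\frac{dt}t.$$

Take $y=u$ and fix $\theta$. Write
$$D_t=D(u+t\theta),\qquad s(t)=d\log(D_t/t),\qquad J=\{t>0:\tau+1\le s(t)\le\tau+2\}.$$
The ratio $D_t/t$ is continuous, tends to $\infty$ as $t\to0$, and tends to $1$ as $t\to\infty$. So $J$ contains an interval $[t',t'']$ with $s(t')=\tau+2$ and $s(t'')=\tau+1$. On this interval $s$ is Lipschitz, and almost everywhere
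$$-ts'(t)=d\,\big(1-tD_t'/D_t\big).$$

We claim that, for a set of directions of probability at least $\frac12$,
$$t_0\le D_t\le t_1\ \text{ on }J,\qquad -ts'(t)\le\kappa\ \text{ a.e. on }[t',t''].\tag{8}$$
For such a direction, $1=\int_{t'}^{t''}-s'(t)\,dt\le\kappa\int_Jdt/t$. For $t\in J$, the point $u+t\theta$ belongs to the event of the lemma, and $(t/D_t)^d\ge e^{-\tau-2}$. The lower bound in (7) then gives the lemma. It remains to prove (8).

*Upper bound on $D_t$.* For $t\in J$ we have $t\le e^{-1/d}D_t$. Thus $D_t\le D(u)+t\le R+e^{-1/d}D_t$, which gives $D_t\le2dR=t_1$.

*Non-Euclidean norms.* For $t\in J$ we have $D_t\ge r-t\ge r-D_t$, so $D_t\ge r/2=t_0$. Since $|D_t'|\le1$, also $-ts'(t)\le2d\le\kappa$. So (8) holds for every direction.

*Euclidean norm.* Let $\beta=\sqrt{2\log(2n)/d}$. By (6) and a union bound, with probability at least $\frac12$,
$$\langle\theta,u-x_i\rangle\ge-\beta\|u-x_i\|\qquad\text{for all }i.$$
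Fix such a direction and $t\in J$. Let $x_i$ be nearest to $u+t\theta$, and put
$$v=u-x_i,\qquad w=\|v\|/D_t,\qquad \Delta=1-t^2/D_t^2.$$
Then $\Delta=1-e^{-2s(t)/d}\le2(\tau+2)/d$. Expanding $D_t^2=\|v+t\theta\|^2$ and using $t\le D_t$ gives
$$\Delta=w^2+\frac{2t\langle v,\theta\rangle}{D_t^2}\ge w^2-2\beta w\ge\frac{w^2}2-2\beta^2.$$
Therefore $w^2\le2\Delta+4\beta^2\le\kappa/d$. Since $\|v\|\ge r$, we obtain $D_t\ge r\sqrt{d/\kappa}=t_0$.

The function $a\mapsto\|v+a\theta\|$ is at least $D_a$, with equality at $a=t$. If $D_t'$ exists, the two derivatives therefore agree, and
$$1-\frac{tD_t'}{D_t}=\frac{\|v\|^2+t\langle v,\theta\rangle}{D_t^2}=\frac{\Delta+w^2}2\le\frac\kappa d.$$
This proves (8). ∎

### Proof of Theorem 4.1

Let $U$ be a maximal $\eta$-separated subset of $F$. The set $F$ is contained in $n$ balls of radius $R$, so comparing volumes gives
$$|U|\le n(1+2R/\eta)^d=n(1+3e^\Lambda)^d\le ne^{3d\Lambda}.$$
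For a fixed $u'\in U$, the Chernoff bound shows that the event of Lemma 4.1 occurs for fewer than $pN/2$ samples with probability at most $e^{-pN/8}$. By (3) and a union bound, with probability at least $1-\delta$ this happens for no $u'\in U$.

Given $u\in F$, choose $u'\in U$ within distance $\eta$. Since $\tau+1\le d$,
$$e^{-\tau/d}-e^{-(\tau+1)/d}\ge\frac1{ed}\ge\frac1{3d}.$$
So each of the at least $pN/2$ successful samples for $u'$ satisfies
$$\|z_j-u\|\le e^{-(\tau+1)/d}D(z_j)+\frac{t_0}{3d}\le e^{-\tau/d}D(z_j),$$
that is, $u\in B_j$. As $\ell_f\ge0$, we get $N\widehat L(f)\ge\frac{pN}2\ell_f(u)$, which is (4). ∎

### Proof of Theorem 4.2

We may assume $x\notin X$. Let $v=x-x_i$ with $\|v\|=D(x)\le\rho$. Since $N\ge e^\tau$,
$$\frac{\rho^2}{t_0^2}=\frac{\tau^2}{32d\log(2N/\delta)}\le\frac\tau{2d}.$$
Suppose that the ball of the sample $z=x+t\theta$ contains $x$. Then $t_0\le D(z)\le t_1$ and $t\le e^{-\tau/d}D(z)$. Put $D_*=\|v+t\theta\|\ge D(z)$. Using $2\tau/d\le1$, we find
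$$\frac\tau d\le1-e^{-2\tau/d}\le1-\frac{t^2}{D_*^2}=\frac{\|v\|^2+2t\langle v,\theta\rangle}{D_*^2}\le\frac\tau{2d}+\frac{2t\langle v,\theta\rangle}{D_*^2}.$$
Since $D_*\ge\max\{t,t_0\}$, this forces $\langle v,\theta\rangle\ge\tau t_0/(4d)$. By (6), such directions have probability at most
$$\exp\Big(-\frac{\tau^2t_0^2}{32d\rho^2}\Big)=\frac\delta{2N}.$$
For each direction, the inner integral in $\mathcal I_x$ is at most
$$\int_0^{t_1}\min\{1,(t/t_0)^d\}\frac{dt}t=\frac1d+\Lambda\le2\Lambda.$$
By the upper bound in (7), each ball contains $x$ with probability at most $\delta/N$. A union bound completes the proof. ∎

### Proof of Theorem 4.3

By (4), all logits are equal on $F$. Suppose that $D(u)>R$ and $f_k(u)>f_l(u)$. We construct a point of $F$ with the same strict inequality.

Since $R\ge d(d+2)$ and $\|\cdot\|\le\|\cdot\|_1$, some coordinate satisfies $|u_j|\ge d+1$. Let $P$ be the closed polyhedron defined by the activation pattern of $u$ and by $\operatorname{sign}(u_j)\,y_j\ge d+1$.

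On $P$, every pre-activation and every logit is an affine function of the input. By induction over the layers, its coefficients in layer $a$, multiplied by $2^{ab}$, are integers of absolute value at most $((m+1)4^b)^a$. Hence $P=\{y:My\le g\}$, and on $P$ the difference $f_k-f_l$ is a positive multiple of $\langle c,y\rangle+c_0$, where all entries of $M,g,c,c_0$ are integers bounded by $H$. The system
$$My\le g\,y_0,\qquad y_0\ge1,\qquad \langle c,y\rangle+c_0y_0\ge1$$
in $d+1$ unknowns is solved by a large multiple of $(u,1)$.

A minimal face of a nonempty polyhedron is an affine subspace defined by some of its constraints [20, Ch. 8]. Cramer's rule therefore gives a solution with entries bounded by $(d+1)!\,H^{d+1}$. The point $u'=y/y_0$ lies in $P$, satisfies $f_k(u')>f_l(u')$, and has
$$r\le d\le D(u')\le d\big((d+1)!\,H^{d+1}+1\big)\le R.$$
So $u'\in F$, a contradiction.

Finally, an unbounded full-dimensional linear region contains a nonempty open subset of $\{D>r\}$. All logit differences vanish there, so their linear parts vanish. ∎

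### Proof of Corollary 4.1

The logits are nonnegative, so $\ell_f(u)\le\max_kf_k(u)$. For $u\in B_j$ we have $h_k(u)\ge h_k(z_j)-\epsilon_j$. Hence $\widehat L(f)$ is at most (5).

For the second claim, let $Y$ consist of the training inputs and the retained noise samples. For $y\in Y\setminus\{x_i\}$ choose $w_{i,y}$ of dual norm one with $\langle w_{i,y},y-x_i\rangle=\|y-x_i\|$. Put
$$h_k(u)=\min_{i\text{ in class }k}\ \max_{y\in Y\setminus\{x_i\}}\langle w_{i,y},u-x_i\rangle.$$
These functions are 1-Lipschitz, and trees of pairwise maxima and minima compute them with $O(n(n+N))$ ReLU units. On $Y$, the function $h_k$ equals the distance to the training points of class $k$. By (2), $h_k(z_j)\ge D(z_j)>\epsilon_j+\eta$, so (5) vanishes. At a training point, $h_k=0$ for its own class and $h_k\ge\eta$ for the others. ∎

### Proof of Theorem 5.1

**(a)** Let $m=n-d-1\ge n/2$ and fix a unit vector $e$. Let $X$ consist of the points $e,2e,\dots,me$ and the $d+1$ vertices of a regular simplex whose inscribed ball has center $0$ and radius $m+2$. The diameter $\Delta$ of $X$ satisfies $2\le\Delta\le2d(m+2)$. Put $r=1/(2\Delta^2)$. The $m$ spheres of radius $r$ around the collinear points lie in $\{D=r\}$.

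Each of these spheres meets at least $d+1$ sets of the cover. Indeed, an empty ball or halfspace lies in an open halfspace whose boundary passes through the center of the sphere. Any $d$ such halfspaces miss a point of the sphere: take a direction orthogonal to $d-1$ of the normals and choose its sign.

It remains to show that each set meets at most two of the spheres, since then $2N\ge m(d+1)$. An empty halfspace misses the simplex, and hence all the spheres.

Suppose that an empty ball with center $z$ and radius $\epsilon$ meets the sphere around $x$. Then $T=\|z-x\|$ satisfies $\epsilon\le T\le\epsilon+r$. The simplex contains the ball of radius $2$ around $x$, so one of its vertices $g$ has $\langle g-x,z-x\rangle\ge2T$. If $T\ge1$, then
$$(T-1)^2\le\epsilon^2\le\|z-g\|^2\le T^2-4T+\Delta^2,$$
so $T\le\Delta^2/2$. This bound also holds if $T<1$. Hence $\epsilon\le\Delta^2/2$ and $2\epsilon r+r^2<1$.

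Suppose that the ball meets the spheres at three positions $s_1<s_2<s_3$. The monic quadratic $\phi(s)=\|se-z\|^2-\epsilon^2$ is at most $2\epsilon r+r^2<1$ at $s_1$ and $s_3$. Thus
$$\phi(s_2)<1-(s_2-s_1)(s_3-s_2)\le0,$$
and the ball is not empty.

**(b)** Let $x$ be the given image. Let $u=x+\zeta/4\in[0,1]^d$, where $\zeta$ has independent random signs on the $m$ pixels and is zero elsewhere. For $y\in[0,1]^d$, Hoeffding's inequality gives
$$\mathbb P\big(\|y-u\|\le\|y-x\|\big)=\mathbb P\big(\langle y-x,\zeta\rangle\ge m/8\big)\le e^{-m/128}.$$
If $u$ lies in an empty ball, this event occurs for its center. Otherwise $D(u)<\sqrt m/8=\|u-x\|/2$, and it occurs for the nearest training point. Hence $(N+n)e^{-m/128}\ge1$.

**(c)** Let $u,v_2,\dots,v_n$ be independent uniform unit vectors, independent of the centers. Put $v_1=-u$ and $x_i=u+rv_i$, so that $D(u)=r$. Call a center $z$ *blocked* if $\langle z-u,v_i\rangle\ge r/2$ for some $i$. In that case $\|z-x_i\|\le\|z-u\|$, so no empty ball around $z$ contains $u$. Set
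$$\beta^2=\min\Big\{\frac14,\frac{\log n}{8d}\Big\},\qquad T=\frac r{2\beta}.$$
Then $(T+1)^2\le4\max\{1,\,2r^2d/\log n\}$.

If $\|z\|\le T+1$, then $v_1$ blocks $z$ unless $\langle z,u\rangle>\frac12$. By (6) the latter has probability at most
$$\exp\Big(-\frac d{8(T+1)^2}\Big)\le\exp\Big(-\frac1{64}\min\{d,\,r^{-2}\log n\}\Big).$$

If $\|z\|>T+1$, then $\|z-u\|\ge T$. So $v_i$ blocks $z$ whenever its component along $z-u$ is at least $\beta$. Condition on $u$, take this direction as the first axis, and for $i\ge2$ write $v_i=g/\|g\|$ with $g$ standard Gaussian. It suffices that $g_1\ge2\beta\sqrt d$ and $\sum_{j\ge2}g_j^2\le2d$. We have $\mathbb P(g_1\ge s)\ge e^{-s^2}/4$, by integrating the density and using $(s+y)^2/2\le s^2+y^2$. Together with Markov's inequality, this shows that $v_i$ blocks $z$ with probability at least $e^{-4d\beta^2}/8\ge1/(8\sqrt n)$. All $n-1$ attempts fail with probability at most $e^{-\sqrt n/16}$.

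By a union bound, all $N$ centers are blocked with probability at least $\frac12$. By Fubini's theorem, the same holds for some fixed $u,v_2,\dots,v_n$ with distinct $x_i$.

**(d)** Let $x$ be the training point. Seen from $x$, a ball with center $z\neq x$ and radius at most $(1-\gamma)\|z-x\|$ occupies only directions whose cosine with $z-x$ is at least $\sqrt{1-(1-\gamma)^2}\ge\sqrt\gamma$. By (6) it covers at most a fraction $e^{-\gamma d/2}$ of any sphere around $x$. ∎
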